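# Sparse Treatment Rules without an Outcome Model: Polynomial Time and $O(s\log p)$ Patients at Fixed Accuracy in Randomly Tilted Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for selecting the variables of an individualized treatment rule should need no outcome model, few patients and little computation. For worst-case populations these aims conflict, even with standard normal covariates. We show that, at any fixed accuracy, the conflict disappears after a single random exponential tilt of the covariate distribution. The weighted outcome is bounded, and its dependence on the $p$ covariates is arbitrary but fixed before the tilt. For normal covariates with an unknown, well-conditioned covariance, a polynomial-time procedure uses $O(s\log(ep/s))$ patients, selects $O(s)$ variables, and comes within $\varepsilon$ of the value of the best $s$-sparse linear rule. The order of this sample size in $s$ and $p$ is optimal. The result extends to trees and lists built from a fixed number of sparse scores. It also holds for independent bounded covariates, up to the probability that a patient lies within $\varepsilon$ of the boundary of the competing rule. The constants depend on the accuracy, the confidence level and the size of the tilt, and they are very large. The main tool is a rigidity theorem for outcome-weighted cumulants.

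**Keywords:** Dimension reduction; Outcome weighted learning; Personalized medicine; Smoothed analysis; Variable selection

## 1. Introduction

The better of two treatments often differs from one patient to the next. An individualized treatment rule uses baseline information to choose between them. A trial may record far more covariates than it has patients, so the rule and the few variables it needs must be learned together.

Regression methods select variables by penalizing a model for the outcome or the treatment contrast (Qian & Murphy, 2011; Lu et al., 2013). Outcome weighted learning (Zhao et al., 2012) avoids such a model by recasting the problem as weighted classification. Song et al. (2015) added a sparsity penalty, obtained a linear program, and stated oracle properties for it in fixed dimension. Their target is the minimizer of a hinge risk. Within a restricted class of rules, that minimizer need not have the largest value (Kitagawa et al., 2021). Maximizing the empirical value directly (Kitagawa & Tetenov, 2018) needs only order $s\log(ep/s)$ patients at fixed accuracy, but it is a combinatorial search. Efficient alternatives require restricted strong convexity (Feng et al., 2022), or a linear optimal rule together with a noise condition (Zhang & Li, 2021).

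There is strong evidence that some restriction is unavoidable. Take $X\sim N(0,I_p)$, and suppose we wish to come within $\varepsilon$ of the best linear rule. A statistical query algorithm must then make $2^{p^{\Omega(1)}}$ queries or use the precision of $p^{\Omega(1/\varepsilon^2)}$ observations (Diakonikolas et al., 2021b). This matches the cost of polynomial regression (Kalai et al., 2008). Even when the optimal rule is exactly linear, the exponent is at least of order $\log(1/\varepsilon)$ (Diakonikolas et al., 2022). For sparse single-index models, arbitrarily high powers of $s$ occur (Chen et al., 2026).

The hard examples tune the treatment effect to the covariate distribution so that many moments cancel. In a trial, however, the effect is determined by biology and the covariate distribution by recruitment. This suggests a smoothed analysis (Spielman & Teng, 2004), in which the outcome mechanism is fixed first and the population is then perturbed once at random.

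That model is due to Kalai et al. (2009), who used it to learn decision trees on binary covariates without assumptions on the labels. Their cost is polynomial in the size of the tree, which can be exponential in $s$ for a linear rule. The closest work is Cornacchia et al. (2025). They show that a random shift makes Gaussian single-index models and sparse Boolean functions easy to learn, so they assume a model for the regression function. Without such a model, Diakonikolas et al. (2024) obtain a fixed polynomial dependence on $p$ by querying outcomes at covariate values of their choice, which a trial cannot do.

In this paper we show that one random tilt and ordinary independent sampling suffice, for normal or independent bounded covariates and with no outcome model. At fixed accuracy, the exponent of $s$ in the sample size is one, and the running time is a polynomial of absolute degree. We know of no earlier result of this kind, even for $s=p$ and identity covariance.

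The proof rests on two properties of a tilted population. First, a set of variables with negligible marginal covariance with the weighted outcome is negligible at every fixed higher order. Second, two directions that are both invisible at one order cannot interact at the next. Marginal screening (Fan & Lv, 2008), principal Hessian directions (Li, 1992) and a sequence of vector estimates therefore recover all the structure that a sparse rule can use. Growing a subspace iteratively is an established idea (Cook & Li, 2002; Diakonikolas et al., 2025). So is searching the subspace spanned by low-order moments (Diakonikolas et al., 2021a). Our contribution is to show that this subspace can be found without estimating any full tensor of order above two.

Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Method

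### 2.1. Outcome weighting and sparse rules

We observe independent copies of $(X,A,R)$. Here $X\in\mathbb R^p$ is the covariate vector, $A\in\{-1,1\}$ is assigned with known probability $\pi(A\mid X)$, and $R$ is the reward. Put
$$Y=AR/\pi(A\mid X),\qquad \tau(x)=E(Y\mid X=x),$$
so that $\tau$ is the conditional treatment effect. A rule $d:\mathbb R^p\to\{-1,1\}$ has value
$$V(d)=E\left[\frac{R\,1\{A=d(X)\}}{\pi(A\mid X)}\right]=\text{constant}+\tfrac12E[Yd(X)].$$

Let $\mathcal D(K,s)$ consist of the rules
$$d(x)=g\{\operatorname{sign}(b_1^\top x-c_1),\dots,\operatorname{sign}(b_K^\top x-c_K)\},\tag{1}$$
where the $b_l$ are unit vectors with at most $s$ nonzero entries, the $c_l$ are real, and $g:\{-1,1\}^K\to\{-1,1\}$ is arbitrary. The case $K=1$ gives sparse linear rules. Larger $K$ gives trees and lists with sparse linear splits. The boundary mass of (1) is
$$\Delta_\varepsilon(d)=P\Big(\min_l|b_l^\top X-c_l|\le\varepsilon\Big).$$

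We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The projection onto a subspace $W$ is $P_W$. For a set $S$ of coordinates, $\mathbb R^S$ denotes the vectors supported on $S$. A subscript $S$ sets to zero the entries of a vector, or the rows of a matrix, outside $S$. Finally,
$$\mathcal B_s=\{x:\|x\|\le1,\ \|x\|_1\le\sqrt s\}.$$

### 2.2. Outcome-weighted cumulants

Define
$$F(h)=\frac{E[Ye^{h^\top X}]}{E[e^{h^\top X}]},\qquad T_j=\nabla^jF(0).$$
The symmetric form $T_j[x_1,\dots,x_j]$ is the joint cumulant of $Y,x_1^\top X,\dots,x_j^\top X$. In particular, $T_1=\operatorname{Cov}(X,Y)$. A dot, as in $T_j[w,\cdot]$, leaves the remaining arguments free.

We estimate $T_j$ by the formula of Good (1975). For a block of $j+1$ patients and $\omega=e^{2\pi\sqrt{-1}/(j+1)}$, put $\bar Y=\sum_{l=0}^j\omega^lY_l$ and $\bar X=\sum_{l=0}^j\omega^lX_l$. Let $\hat T_j$ be the average of
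$$(j+1)^{-1}\operatorname{Re}(\bar Y\bar X^{\otimes j})$$
over disjoint blocks. Passing to the barred variables multiplies cumulants of order $r$ by $\sum_l\omega^{lr}$. This factor is zero for $1\le r\le j$ and equals $j+1$ for $r=j+1$, so $\hat T_j$ is unbiased. For $j\ge3$ we compute only a few contractions of $\hat T_j$, never the full array.

### 2.3. The procedure

The tuning constants are an order $k\ge2$, a tolerance $\theta$, thresholds $\eta_2\le\dots\le\eta_k$, and sizes $m_2\ge\dots\ge m_k\ge m_{k+1}=s$. They are chosen in the Appendix. Each estimate below uses a fresh part of the sample. Put $L=\lceil4K^2/\varepsilon^4\rceil$.

1. **Screen.** Rank the variables by $|\hat T_{1,i}|$, and let $S_j$ be the first $m_j$ of them.

2. **Start.** Restrict $\hat T_2$ to $S_2\times S_2$. Let $U_2$ be spanned by its eigenvectors with absolute eigenvalue above $2\eta_2/3$.

3. **Propagate.** For $j=2,\dots,k-1$, put $E_j=\{u_{S_{j+1}}:u\in U_j\}$ and
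$$U_{j+1}=E_j+\operatorname{span}\{\hat T_{j+1}[v_1,\dots,v_j,\cdot]_{S_{j+1}}:v_1,\dots,v_j\in E_j\}.$$

4. **Compress.** Let $E_*$ be the projection of $\operatorname{span}(\hat T_1)+U_2+\dots+U_k$ onto $\mathbb R^{S_k}$, with $\hat T_1$ from Step 1. For each $j\le k$, estimate $T_j$ on $E_*^{\otimes j}$ and arrange it as a matrix with rows indexed by the first argument. Let $W\subset E_*$ be spanned by the left singular vectors of these matrices with singular value above $\eta_k$.

5. **Form candidate scores.** For normal covariates put $H=\emptyset$. For independent bounded covariates put $H=\{i:\|P_We_i\|>\theta^2\}$. Let $W^+=W+\mathbb R^H$, and let $\hat\Sigma$ be the sample covariance.

   Let $a_1,\dots,a_K$ range over a $\theta$-net of the unit ball of $W^+$. Let $\Gamma_0$ range over a finite set of $K\times K$ matrices such that every $0\preceq\Gamma\preceq(K+1)I$ satisfies $\Gamma\preceq\Gamma_0\preceq\Gamma+\theta I$ for some member. For each choice, seek $\hat B=(\hat b_1,\dots,\hat b_K)$ with
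$$\hat b_l\in\mathcal B_s,\qquad\|P_{W^+}\hat b_l-a_l\|\le\theta,\qquad\hat B_{H^c}^\top\hat\Sigma\hat B_{H^c}\preceq\Gamma_0.\tag{2}$$
   For independent bounded covariates, also require all entries of $\hat B_{H^c}$ to lie in $[-\theta,\theta]$. These programs are convex. From each feasible one, take any solution and keep the $Ls$ largest entries, in absolute value, of each column.

6. **Choose the rule.** On a small validation sample, maximize the average of $Yd(X)$ over the candidate scores, all intercepts and all $g$. Call the maximizer $\hat d$.

## 3. Theoretical Results

We use the following conditions.

- **A1** $|Y|\le1$.
- **A2** The reference law $Q$ is either (a) normal, with any mean and with covariance $\Sigma\preceq I$, or (b) a product of arbitrary laws on $[-1,1]$.
- **A3** A vector $\xi\sim N(0,I_p)$ is drawn once. Given $\xi$, the patients are independent, with covariate law
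$$dP_\xi(x)\propto e^{\sigma\xi^\top x}\,dQ(x),\qquad0<\sigma\le1.$$
The conditional law of $(A,R)$ given $X$ does not depend on $\xi$.

Condition A1 is a choice of scale when rewards are bounded and assignment probabilities are bounded away from zero. Condition A2(b) covers binary covariates and the uniform design simulated by Song et al. (2015). Under A3, each covariate has a small random effect on the log rate of enrollment. When $Q=N(0,I)$, each mean moves by about $\sigma$ standard deviations.

Values, cumulants and boundary masses all refer to the sampled population $P_\xi$. The procedure is told which case of A2 holds, but it does not know $Q$ or $\xi$. The function $\tau$ may be discontinuous and may depend on all $p$ variables. Running time counts arithmetic operations, with convex programs and eigenproblems treated as solvable in polynomial time.

**Theorem 1.** *Assume A1–A3. For every $\varepsilon\in(0,1)$ and $K\ge1$ there is a constant $C_0=C_0(\varepsilon,K)$ with the following property. Let $1\le s\le p$, $\delta\in(0,1)$ and*
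$$n\ge\Big(\frac2{\sigma\delta}\Big)^{C_0}s\log\frac{ep}s.$$
*With tuning that depends only on $(\varepsilon,K,\sigma,\delta,s,p)$, the procedure returns $\hat d\in\mathcal D(K,Ls)$ in time $(2/(\sigma\delta))^{C_0}(np)^{c_0}$, where $c_0$ is an absolute constant. With probability at least $1-\delta$ over $\xi$ and the sample,*
$$V(\hat d)\ge V(d)-\varepsilon-\Delta_\varepsilon(d)\qquad\text{for all }d\in\mathcal D(K,s).$$

The competing rule may depend on $\xi$. For well-conditioned normal covariates the boundary term is of order $\varepsilon$. In that case we also obtain approximate recovery of the variables that determine the sign of $\tau$, however many others affect its magnitude.

**Corollary 1.** *In Theorem 1, assume A2(a) with $\Sigma\succeq\lambda I$, where $\lambda>0$.*

*(i) With probability at least $1-\delta$,*
$$V(\hat d)\ge\sup_{d\in\mathcal D(K,s)}V(d)-(1+K/\sqrt\lambda)\,\varepsilon.$$

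*(ii) Let $K=1$. Suppose that $\tau(x)(\beta^\top x-c)\ge0$ for all $x$, where $\beta$ is an $s$-sparse unit vector whose nonzero entries have magnitude at least $c_1/\sqrt s$. Fix $q,M,\gamma>0$, and let $\mathcal G$ be the set of $\xi$ for which*
$$q\le P_\xi(\beta^\top X>c)\le1-q,\qquad P_\xi(|\tau(X)|\le a)\le Ma^\gamma\quad\text{for all }a>0.$$
*For every $\alpha>0$ there is an $\varepsilon$, depending only on $(\alpha,\lambda,c_1,q,M,\gamma)$, for which the following holds with probability at least $P(\xi\in\mathcal G)-\delta$. If $\hat b$ is the unit slope of $\hat d$, then $\{i:|\hat b_i|\ge c_1/(2\sqrt s)\}$ differs from the support of $\beta$ in at most $\alpha s$ elements.*

The dependence on $s$ and $p$ cannot be improved by any amount of computation.

**Proposition 1.** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $Q=N(0,I_p)$, $p\ge4s$ and $0<\sigma\le1$. Suppose that, for every outcome law satisfying A1 and A3, a procedure comes within $\varepsilon_0$ of the best value in $\mathcal D(1,s)$ with probability at least $3/4$. Then $n\ge cs\log(p/s)-1$.*

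For $s=p$ and $Q=N(0,I_p)$, Corollary 1 needs $O(p)$ patients at every fixed $\varepsilon$, $\delta$ and $\sigma>0$. At $\sigma=0$, the statistical query bound quoted in Section 1 is $p^{\Omega(1/\varepsilon^2)}$. The next theorem explains the difference.

**Theorem 2.** *Assume A1–A3, and let $\delta\in(0,1)$.*

*(i) (Screening.) Let $k\ge2$ and $\eta\in(0,1)$. There is a constant $C=C(k)$ such that, with probability at least $1-\delta$ over $\xi$, every set $J$ with $\|(T_1)_J\|\le(\eta\sigma\delta/2)^C$ satisfies*
$$\sum_{i\in J}\|T_j[e_i,\cdot]\|^2\le\eta^2\qquad(1\le j\le k).$$

*(ii) (Rigidity.) Let $j\ge2$ and $\vartheta\in(0,1)$, and let $\mathcal C$ be a nonrandom compact subset of the unit ball. Call $w\in\mathcal C$ $\eta$-null if $|T_j[w,y_2,\dots,y_j]|\le\eta$ for all $y_2,\dots,y_j\in\mathcal C$. There is a constant $c=c(j)>0$ such that, if $0<\eta\le c\delta^7(\sigma\vartheta)^{11}$, then with probability at least $1-\delta$ over $\xi$,*
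$$\|T_{j+1}[w,w',y_3,\dots,y_j,\cdot]\|\le\vartheta$$
*for all $\eta$-null $w,w'$ and all $y_3,\dots,y_j\in\mathcal C$.*

Neither bound involves $p$. Part (ii) is uniform over null vectors, which themselves move with $\xi$, so anti-concentration in a fixed direction would not prove it. It says that $T_{j+1}$ has essentially no component with two arguments outside the subspace found at order $j$. What remains to be estimated is a bounded number of vectors.

The start at order two matters. Let $Q=N(0,I)$ and $\tau(x)=f(x_1^2+x_2^2)$. By reflection symmetry, $T_1$ and every $T_j[T_1,\dots,T_1,\cdot]$ are multiples of $(\xi_1,\xi_2,0,\dots,0)$. Propagation from $T_1$ alone would never find the second direction.

**Theorem 3.** *Assume A1–A3. For $k\ge2$ and $\theta\in(0,1)$ there is a constant $C=C(k,\theta)$ with the following property. If $n\ge(2/(\sigma\delta))^Cs\log(ep/s)$, then Steps 1–4 can be tuned so that, with probability at least $1-\delta$, we have $\dim W\le C$ and*
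$$\big|T_j[x_1,\dots,x_j]-T_j[P_Wx_1,\dots,P_Wx_j]\big|\le\theta\tag{3}$$
*for all $j\le k$ and $x_1,\dots,x_j\in\mathcal B_s$. These steps take time $(2/(\sigma\delta))^C(np)^{c_0}$.*

## 4. Discussion

For the designs studied here, the populations that make model-free learning of sparse rules hard at a fixed accuracy are exceptional. For any given outcome mechanism, most tilts allow a polynomial-time method with the optimal order of sample size in $s$ and $p$.

The result has clear limits. The constant $C_0$ comes from a compactness argument followed by a recursion that loses a power at each order, and we make no claim about practical sample sizes. The theorems do not certify any particular population. The tilt is small in each coordinate, but it need not be small in total variation. The recovery in Corollary 1(ii) is approximate, and under A2(b) the boundary term can be large for rules that pass through atoms of their scores.

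It would be useful to know the best dependence on $\varepsilon$, and whether it becomes polynomial when the optimal rule is linear. Dependent non-normal covariates are another open case. The proof of Theorem 2 uses the design only through bound (4) below, so the main obstacle there lies in Step 5.

## Appendix: Proofs

Constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the orders of the tensors involved.

### A.1. Preliminaries

Every tilt of $Q$ again satisfies A2. Hence $Ee^{h^\top(X-EX)}\le e^{\|h\|^2/2}$ under every $P_\xi$. Tilts compose, so $T_j$ is a smooth function of $\xi$ with $\nabla_\xi T_j=\sigma T_{j+1}$. We claim that
$$\|T_j\|\le C_j\qquad\text{for every }\xi\text{ and }p.\tag{4}$$

First suppose that the coordinates are independent, and either bounded by one or standard normal. Expand
$$e^{tX_i}/Ee^{tX_i}=\sum_{a\ge0}t^ap_{i,a}(X_i)/a!.$$
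For $a\ge1$, the polynomial $p_{i,a}(X_i)$ has mean zero and a second moment bounded in terms of $a$ alone. The entries of $T_j$ are the numbers $E[\tau\prod_ip_{i,\alpha_i}(X_i)]$ with $|\alpha|=j$, each repeated at most $j!$ times.

Let $\tau=\sum_J\tau_J$ be the orthogonal Hoeffding decomposition. Only the component with $J=\operatorname{supp}\alpha$ contributes to the entry indexed by $\alpha$, and each $J$ supports at most $2^j$ such indices. Thus $\|T_j\|^2\le C\sum_JE\tau_J^2\le C$.

In the general normal case, write $X=EX+\Sigma^{1/2}Z$ with $Z$ standard normal. Then $T_j$ is obtained from the corresponding tensor for $Z$ by applying the contraction $\Sigma^{1/2}$ to each argument. This proves (4).

We also use the following standard fact.

**Fact.** Any $x\in\mathcal B_s$ is a sum of $s$-sparse vectors, supported within the support of $x$, whose norms add to at most 2.

To see this, sort the entries by magnitude and split them into blocks of size $s$. The norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block.

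### A.2. Proof of Theorem 2(i)

**Lemma 1.** *Let $G$ be a smooth map from $\mathbb R^p$ to a Euclidean space, bounded together with its first two derivatives. For a standard normal argument and $\kappa>0$,*
$$E\big[\|\nabla G\|^2\,1\{\|G\|\le\kappa\|\nabla G\|\}\big]\le6\kappa\big(E\|\nabla G\|^2+E\|\nabla^2G\|^2\big).$$

*Proof.* Let $\mathcal L=\sum_l(\partial_l^2-\xi_l\partial_l)$ be the Ornstein–Uhlenbeck operator. Expansion in Hermite polynomials gives
$$E\|\mathcal LG\|^2=E\|\nabla G\|^2+E\|\nabla^2G\|^2=:a^2.\tag{5}$$

For $r>0$ put $\Psi(z,r)=rz/(r^2+\|z\|^2)^{1/2}$. Direct differentiation shows that
$$\|\Psi\|\le r,\qquad\|\partial_r\Psi\|\le1,\qquad D_z\Psi\succeq\frac{r^3}{(r^2+\|z\|^2)^{3/2}}I.$$
Take $r=\kappa(\|\nabla G\|^2+\iota^2)^{1/2}$ with $\iota>0$, so that $\|\nabla r\|\le\kappa\|\nabla^2G\|$. Gaussian integration by parts gives
$$\begin{aligned}E[r\|\mathcal LG\|]&\ge-E\langle\Psi(G,r),\mathcal LG\rangle=\sum_lE\langle\partial_l\{\Psi(G,r)\},\partial_lG\rangle\\&\ge2^{-3/2}E\big[\|\nabla G\|^21\{\|G\|\le\kappa\|\nabla G\|\}\big]-\kappa E\big[\|\nabla^2G\|\,\|\nabla G\|\big].\end{aligned}$$
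Let $\iota\to0$ and apply the Cauchy–Schwarz inequality. The expectation in the lemma is at most $2^{5/2}\kappa a^2\le6\kappa a^2$. ∎

Put $I_{i,j}=\|T_j[e_i,\cdot]\|$. Apply Lemma 1 to $G=T_l[e_i,\cdot]$, with $\kappa/\sigma$ in place of $\kappa$. Summing over $i$ and using (4), we obtain
$$E\sum_iI_{i,l+1}^2\,1\{I_{i,l}\le\kappa I_{i,l+1}\}\le C\kappa/\sigma.\tag{6}$$

Fix $2\le j\le k$ and $\zeta\in(0,1)$. Set $\kappa_l=\zeta^{3^{j-1-l}}$ for $1\le l<j$. Then
$$\prod_{l=1}^{j-1}\kappa_l\ge\zeta^{3^k},\qquad\Big(\prod_{m=l+1}^{j-1}\kappa_m\Big)^2=\kappa_l/\zeta.$$
If $I_{i,1}\le\zeta^{3^k}I_{i,j}$, the first relation shows that $I_{i,l}\le\kappa_lI_{i,l+1}$ for some $l<j$. For the largest such $l$, the second gives $I_{i,j}^2\le(\zeta/\kappa_l)I_{i,l+1}^2$. Hence (6) yields
$$E\sum_{j=2}^k\sum_iI_{i,j}^2\,1\{I_{i,1}\le\zeta^{3^k}I_{i,j}\}\le C\zeta/\sigma.$$

Choose $\zeta=c\eta^2\sigma\delta$. By Markov's inequality, the double sum is at most $\eta^2/2$ with probability at least $1-\delta$. On that event, every $J$ and every $j\le k$ satisfy
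$$\sum_{i\in J}I_{i,j}^2\le\eta^2/2+\zeta^{-2\cdot3^k}\|(T_1)_J\|^2.$$
The right side is at most $\eta^2$ when $\|(T_1)_J\|\le\zeta^{3^k}\eta/2$. This proves part (i). ∎

### A.3. Proof of Theorem 2(ii)

Let $\mathcal E$ be the set of $\xi$ at which some $\eta$-null $w,w'$ and some $y_3,\dots,y_j\in\mathcal C$ satisfy $\|T_{j+1}[w,w',y_3,\dots,y_j,\cdot]\|\ge\vartheta$. This set is closed because $\mathcal C$ is compact. We bound its probability by moving $\xi$ along a random path and counting the times at which a violation can occur.

*Step 1: a stationary path.* Let $\xi'$ be an independent copy of $\xi$, and put $\xi(t)=\xi\cos t+\xi'\sin t$ for $t\in[0,1]$. At each $t$, the vectors $\xi(t)$ and $\dot\xi(t)$ are independent and standard normal. Let $M(t)$ be $T_j$ at $\xi(t)$, arranged as a $p\times p^{j-1}$ matrix. Then $\dot M(t)=\sigma T_{j+1}[\dot\xi(t),\cdot]$.

Call $t$ *bad* if there are $w,w'$ that are $\eta$-null at $\xi(t)$, and $y_3,\dots,y_j\in\mathcal C$, such that
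$$|w^\top\dot M(t)z|\ge\sigma\vartheta/2,\qquad z=w'\otimes y_3\otimes\dots\otimes y_j.\tag{7}$$
Condition on $\xi(t)\in\mathcal E$ and fix vectors that witness this. Then $w^\top\dot M(t)z$ is centered normal with standard deviation at least $\sigma\vartheta$. So each $t$ is bad with probability at least $P(\mathcal E)/2$, and
$$P(\mathcal E)\le2E\big[\operatorname{Leb}\{t\in[0,1]:t\text{ is bad}\}\big].\tag{8}$$

*Step 2: regularity of the path.* By (4), $E\|\dot M(t)\|^2\le C$. Differentiating again gives
$$\ddot M=\Big(\nabla_\xi^2T_j[\dot\xi,\dot\xi]-\sum_l\partial_l^2T_j\Big)+\mathcal LT_j.$$
The term in parentheses has second moment $2E\|\nabla_\xi^2T_j\|^2$. Thus (4) and (5) give $E\|\ddot M(t)\|^2\le C$.

Let $\Lambda\ge1$. Outside an event of probability $C/\Lambda^2$, we have $\int_0^1(\|\dot M\|^2+\|\ddot M\|^2)\,dt\le\Lambda^2/4$. In that case $D(t)=\dot M(t)/\Lambda$ satisfies
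$$\|D(t)\|\le1,\qquad\|D(t)-D(t')\|\le|t-t'|^{1/2}.\tag{9}$$

*Step 3: few separated times are bad.* Assume (9), and set
$$u=\frac{\sigma\vartheta}{2\Lambda},\qquad N=\lfloor4/u^2\rfloor+1,\qquad\ell=\Big(\frac u{4N}\Big)^2,\qquad h=\frac{8N\eta}u.$$
Suppose that an interval of length $\ell$ contains bad times $t_1,\dots,t_N$, any two at least $h$ apart. Let $(w_a,z_a)$ witness (7) at $t_a$.

For $a\ne b$, the function $t\mapsto w_a^\top M(t)z_b$ has absolute value at most $\eta$ at $t_a$, because $w_a$ is null there. The same bound holds at $t_b$, because the first factor of $z_b$ is null there and $T_j$ is symmetric. By the mean value theorem, $|w_a^\top D(t)z_b|\le2\eta/h=u/(4N)$ at some intermediate $t$.

Consider the $N\times N$ matrix $\Omega$ with entries $\Omega_{ab}=w_a^\top D(t_1)z_b$. By (9),
$$|\Omega_{ab}|\le\frac u{2N}\quad(a\ne b),\qquad|\Omega_{aa}|\ge u-\frac u{4N}.$$
Gershgorin's theorem gives $|\det\Omega|\ge(u/2)^N$.

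For an upper bound, take QR factorizations $(w_1,\dots,w_N)=O_1R_1$ and $(z_1,\dots,z_N)=O_2R_2$. Both matrices have full column rank, since $\Omega$ is invertible. Their columns have norm at most one, so $|\det R_1|\le1$ and $|\det R_2|\le1$. The squared singular values of $O_1^\top D(t_1)O_2$ add to at most one. The arithmetic–geometric mean inequality therefore gives $|\det\Omega|\le N^{-N/2}$.

The two bounds force $N\le4/u^2$, which is a contradiction.

*Step 4: conclusion.* In each interval of length $\ell$, a maximal $h$-separated set of bad times has fewer than $N$ points. The bad times in that interval thus have measure at most $2Nh$. At most $2/\ell$ such intervals cover $[0,1]$, so under (9) the total measure is at most
$$4Nh/\ell=512N^4\eta/u^3\le C\eta/u^{11}.$$
By (8),
$$P(\mathcal E)\le C/\Lambda^2+C\eta\{\Lambda/(\sigma\vartheta)\}^{11}.$$
Take $\Lambda$ to be a large multiple of $\delta^{-1/2}$. Then $P(\mathcal E)\le\delta$ whenever $\eta\le c\delta^7(\sigma\vartheta)^{11}$. ∎

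### A.4. Proof of Theorem 3

Call a positive number *moderate* if it lies between $(\sigma\delta/2)^C$ and $(2/(\sigma\delta))^C$ for some $C=C(k,\theta)$. We use fewer than $10k$ events and allow each to fail with probability $\delta'=\delta/(10k)$.

*Thresholds.* Put $\eta_k=\theta/(5k)$. For $j=k-1,\dots,2$, choose $\eta_j\le\eta_{j+1}$ so that Theorem 2(ii) applies with null level $k\eta_j$, with $\vartheta=\eta_{j+1}/(2k)$ and with failure probability $\delta'$. All these thresholds can be taken moderate.

*Screening.* Put $m_j=\min(p,L_jm_{j+1})$ for $j=k,\dots,2$, with integers $L_j$ chosen below. The summands of $\hat T_1$ are sub-Gaussian vectors. The usual net and union bound (Vershynin, 2018) gives, with probability at least $1-\delta'$,
$$r_n:=\max_{|J|\le m_2}\|(\hat T_1-T_1)_J\|\le C\sqrt{\frac{m_2\log(ep/m_2)+\log(1/\delta')}n}.$$
Let $J$ be nonempty and disjoint from $S_j$, with $|J|\le m_{j+1}$. Every entry of $\hat T_1$ on $J$ is no larger in magnitude than every entry on $S_j$. Hence
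$$\|(T_1)_J\|\le r_n+(\|T_1\|+r_n)/\sqrt{L_j}.$$

Choose the $L_j$ moderate and large, and then let $n$ be at least a large moderate multiple of $s\log(ep/s)$. We then have $r_n\le\eta_k$, and Theorem 2(i) applies to all such $J$ with $\eta=\eta_j$. By the Cauchy–Schwarz inequality,
$$\|T_l[w,\cdot]\|\le\eta_j\|w\|\quad\text{if }l\le k,\ w_{S_j}=0\text{ and }w\text{ is }m_{j+1}\text{-sparse}.\tag{10}$$

*Induction.* We show for $j=2,\dots,k$ that $\dim U_j$ has a moderate bound and that
$$|T_j[w,y_2,\dots,y_j]|\le\eta_j\quad\text{for }w\perp U_j\text{ and }w,y_2,\dots,y_j\text{ in the unit ball of }\mathbb R^{S_j}.\tag{11}$$

For $j=2$, condition on $S_2$. The quadratic forms of the summands of $\hat T_2$ are sub-exponential. By Bernstein's inequality and a net, the operator norm error on $S_2\times S_2$ is at most $\eta_2/3$ once $n\ge C\{m_2+\log(1/\delta')\}/\eta_2^2$. This gives (11). Weyl's inequality and (4) give $\dim U_2\le9C_2^2/\eta_2^2$. If this dimension bound fails, we let the procedure stop and return a constant rule.

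Assume the claim for some $j<k$. Let $\mathcal C$ be the set of all $m_{j+1}$-sparse vectors in the unit ball. This set is nonrandom, although $S_{j+1}$ is random.

Take $w$ in the unit ball of $\mathbb R^{S_{j+1}}$ with $w\perp E_j$. Then $w\perp U_j$ and $w\in\mathbb R^{S_j}$. In $T_j[w,y_2,\dots,y_j]$ with $y_i\in\mathcal C$, replace each $y_i$ by its restriction to $S_j$. By (10), each replacement changes the value by at most $\eta_j$. Applying (11) to the result shows that $w$ is $k\eta_j$-null relative to $\mathcal C$.

Now let $w,y_1,\dots,y_j$ lie in the unit ball of $\mathbb R^{S_{j+1}}$, with $w\perp U_{j+1}$. By the previous paragraph, $w$ and all the vectors $y_i-P_{E_j}y_i$ are null. Replace the $y_i$ by $P_{E_j}y_i$ one at a time. Theorem 2(ii) gives
$$\big|T_{j+1}[w,y_1,\dots,y_j]-T_{j+1}[w,P_{E_j}y_1,\dots,P_{E_j}y_j]\big|\le\eta_{j+1}/2.$$

By the definition of $U_{j+1}$, the tensor $\hat T_{j+1}$ vanishes at the arguments of the second term. That term is therefore at most the Frobenius norm of $\hat T_{j+1}-T_{j+1}$ on $\mathbb R^{S_{j+1}}\otimes E_j^{\otimes j}$. Given $\xi$ and the earlier data, each entry in an orthonormal product basis has mean zero and variance at most $C/n$. The squared norm thus has expectation at most
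$$Cm_{j+1}(\dim E_j)^j/n.$$
By Markov's inequality, the norm is at most $\eta_{j+1}/2$ with probability at least $1-\delta'$ once $n/s$ exceeds a moderate number. This proves (11) for $j+1$. Also $\dim U_{j+1}\le\dim U_j+(\dim U_j)^j$, which completes the induction.

*Compression.* The dimension of $E_*$ has a moderate bound. The same variance calculation therefore makes every Frobenius error in Step 4 at most $\eta_k$. It follows that
$$\dim W\le\sum_{j\le k}(C_j+1)^2/\eta_k^2,$$
which depends only on $k$ and $\theta$.

Given $x_1,\dots,x_j\in\mathcal B_s$, make three rounds of replacements, one argument at a time.

1. Restrict each argument to $S_k$. By (10) and the Fact, each change is at most $2\eta_k$.
2. Project each argument onto $E_*$. Each change is at most $\eta_k$, by (11) when $j\ge2$ and by $r_n\le\eta_k$ when $j=1$.
3. Project each argument onto $W$. By Step 4, each change is at most $2\eta_k$.

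The total change is at most $5k\eta_k=\theta$, which proves (3).

Steps 3 and 4 use a moderate number of contractions with basis vectors, and each takes $O(knp)$ operations. The remaining work is linear algebra on matrices whose dimensions are at most $p$ or moderate. This gives the time bound. ∎

### A.5. Proof of Theorem 1

**Lemma 2.** *Fix $K\ge1$ and $v,\Lambda,\varepsilon>0$. There exist $k\ge2$ and $\theta'>0$ with the following property. Let $|Y|\le1$, and let $Z_1,Z_2\in\mathbb R^K$ satisfy $Ee^{u^\top Z_i}\le e^{v\|u\|^2}$ for all $u$. Suppose that $|E[YZ_1^\alpha]-E[YZ_2^\alpha]|\le\theta'$ for all multi-indices with $|\alpha|\le k$. Then*
$$|E[Yf(Z_1)]-E[Yf(Z_2)]|\le\varepsilon/2$$
*for every $\Lambda$-Lipschitz $f$ with $|f|\le1$.*

*Proof.* Otherwise there are counterexamples with $k\to\infty$ and $\theta'\to0$. The laws of $(Y,Z_1,Z_2)$ are tight, so a subsequence converges weakly. By uniform integrability, all the weighted moments agree in the limit. The two limiting signed measures $E[Y1\{Z_i\in\cdot\}]$ have entire Fourier transforms, so they are equal. Weak convergence is uniform over functions with a common bound and Lipschitz constant, and the functions $(y,z)\mapsto yf(z)$ form such a family. This is a contradiction. ∎

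We work on the event of Theorem 3, with $k$ and $\theta$ to be fixed in terms of $(\varepsilon,K)$. Let $\mu$ and $\Sigma$ be the mean and covariance of $X$ under $P_\xi$. We may also assume that
$$|x^\top(\hat\Sigma-\Sigma)y|\le\theta/K\qquad(x,y\in\mathcal B_s).\tag{12}$$
Indeed, the Fact reduces (12) to an operator norm bound on the principal submatrices of size at most $2s$. Bernstein's inequality and a net give that bound with probability at least $1-\delta$ once $n\ge C(K/\theta)^2\{s\log(ep/s)+\log(2/\delta)\}$.

Fix any $d\in\mathcal D(K,s)$, with slope matrix $B$. Put $Z_1=B^\top(X-\mu)$, and write $d(X)=f(Z_1)$ using (1). Let $f_\varepsilon$ be the convolution of $f$ with the uniform law on $[-\varepsilon,\varepsilon]^K$. Then
$$|f_\varepsilon(z)-f_\varepsilon(z')|\le\|z-z'\|_1/\varepsilon,\qquad E|f(Z_1)-f_\varepsilon(Z_1)|\le2\Delta_\varepsilon(d).\tag{13}$$

*A matching candidate.* Under A2(a), put $J=\emptyset$. Under A2(b), put $J=\{i\notin H:\max_l|b_{l,i}|>\theta\}$. Then $|J|\le K/\theta^2$, and the definition of $H$ gives
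$$\|P_W(b_l)_J\|\le\theta^2\sqrt{|J|}\le\sqrt K\,\theta.$$

Let $B_r=B-B_H-B_J$. Choose the net points $a_l$ within $\theta$ of the projections onto $W^+$ of the columns of $B_H+B_r$. Choose $\Gamma_0$ to match $B_r^\top\hat\Sigma B_r$ as in Step 5. Then $B_H+B_r$ is feasible for that program. Let $\hat B$ be the solution that the procedure finds, and put
$$\Gamma=B_r^\top\Sigma B_r,\qquad\hat\Gamma=\hat B_{H^c}^\top\Sigma\hat B_{H^c}.$$
From (2) and (12),
$$\|P_W(\hat b_l-b_l)\|\le(2+\sqrt K)\theta,\qquad\|(\hat b_l-b_l)_H\|\le2\theta,\qquad\hat\Gamma\preceq\Gamma+3\theta I.\tag{14}$$

We restore the missing variation of the scores by a random intercept. Let $X^\circ$ be a copy of $X$, and let $N_0\sim N(0,\Gamma+3\theta I-\hat\Gamma)$. Take them independent of each other and of $(X,Y)$. Put
$$N=B_J^\top(X^\circ-\mu)+N_0,\qquad Z_2=\hat B^\top(X-\mu)+N.$$
Both $Z_1$ and $Z_2$ satisfy the tail condition of Lemma 2, with $v$ depending only on $K$.

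*The ordinary moments match.* From here on $C=C(k,K)$. Under A2(a), $Z_1$ and $Z_2$ are centered normal and their covariances differ by $3\theta I$.

Under A2(b), cumulants add over independent blocks, and we compare the blocks in turn.

- The cumulants of the two $H$ blocks differ by at most $C\theta$, by (14).
- The two $J$ blocks have the same law.
- The remaining blocks are $B_r^\top(X-\mu)$ and $\hat B_{H^c}^\top(X-\mu)+N_0$. Their covariances differ by $3\theta I$. Their cumulants of orders $3,\dots,k$ are at most $C\theta$ in magnitude, since the coefficients are bounded by $\theta$ and the columns have norm at most one.

In either case, the moments of $Z_1$ and $Z_2$ up to order $k$ differ by at most $C\theta$.

*The weighted moments match.* The definition of $F$ and the independence of $N$ give
$$E[Ye^{u^\top Z_1}]=F(Bu)\,Ee^{u^\top Z_1},\qquad E[Ye^{u^\top Z_2}]=F(\hat Bu)\,Ee^{u^\top Z_2}.$$
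By (3), (4) and (14), the derivatives of $F(Bu)$ and $F(\hat Bu)$ at zero, up to order $k$, differ by at most $C\theta$. Leibniz's rule now yields
$$|E[YZ_1^\alpha]-E[YZ_2^\alpha]|\le C\theta\qquad(|\alpha|\le k).$$
Choose $k$ and $\theta'$ from Lemma 2 with $\Lambda=\sqrt K/\varepsilon$. Then choose $\theta<1$ with $C\theta\le\theta'$. These choices depend only on $(\varepsilon,K)$, and they give
$$|E[Yf_\varepsilon(Z_1)]-E[Yf_\varepsilon(Z_2)]|\le\varepsilon/2.\tag{15}$$

*Sparsity and validation.* Let $\tilde B$ be the truncation of $\hat B$ in Step 5. Each column moves by at most $\|\hat b_l\|_1/\sqrt{Ls}\le L^{-1/2}$. By (13), replacing $\hat B$ with $\tilde B$ changes $E[Yf_\varepsilon(Z_2)]$ by at most $K/(\varepsilon\sqrt L)\le\varepsilon/2$. Together with (13) and (15), this gives
$$E\big[Yf_\varepsilon\{\tilde B^\top(X-\mu)+N\}\big]\ge E[Yd(X)]-2\Delta_\varepsilon(d)-\varepsilon.$$
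The left side is an average of $E[Yd'(X)]$ over rules $d'$ with scores $\tilde B$ and shifted intercepts. Hence some rule considered in Step 6 satisfies
$$V(d')\ge V(d)-\Delta_\varepsilon(d)-\varepsilon/2.$$

Since $|H|\le\dim W/\theta^4$, the number of programs in Step 5 is bounded in terms of $(\varepsilon,K)$. (The procedure again returns a constant rule if $\dim W$ exceeds its bound.) The rules in Step 6 therefore form a class whose VC dimension is bounded in terms of $(\varepsilon,K)$. A validation sample of size $n_0=C(\varepsilon,K)\log(2/\delta)$ makes $\hat d$ optimal in this class to within $\varepsilon/2$, with probability at least $1-\delta$. It suffices to examine $(n_0+1)^K$ intercept vectors for each candidate and each $g$.

Rescaling the nonzero scores, and absorbing any zero score into $g$, shows that $\hat d\in\mathcal D(K,Ls)$. None of the three events used above depends on $d$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

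### A.6. Proof of Corollary 1

The density of each $b_l^\top X$ is at most $(2\pi\lambda)^{-1/2}$. Thus $\Delta_\varepsilon(d)\le K\varepsilon/\sqrt\lambda$, which proves (i).

For (ii), let $d^*(x)=\operatorname{sign}(\beta^\top x-c)$ and $\varepsilon'=(1+\lambda^{-1/2})\varepsilon$. Part (i) gives $E[|\tau|1\{\hat d\ne d^*\}]\le\varepsilon'$. For $\xi\in\mathcal G$, splitting at $|\tau|=\sqrt{\varepsilon'}$ yields
$$\rho:=P_\xi(\hat d\ne d^*)\le M(\varepsilon')^{\gamma/2}+\sqrt{\varepsilon'}.$$

By normality, $\operatorname{Cov}(X,d^*)=a\Sigma\beta$ and $\operatorname{Cov}(X,\hat d)=\hat a\Sigma\hat b$ for scalars $a,\hat a$. Here $a$ is twice the density of $\beta^\top X$ at $c$. So $a\ge2\phi\{\Phi^{-1}(q)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

The two covariance vectors differ by at most $2\sqrt\rho$ in norm, so $\|a\beta-\hat a\hat b\|\le2\sqrt\rho/\lambda$. Hence one of $\pm\hat b$ is within $4\sqrt\rho/(\lambda a)$ of $\beta$. Each wrongly included or excluded variable contributes at least $c_1^2/(4s)$ to the squared distance. The number of such variables is at most $64\rho s/(\lambda ac_1)^2$, which is below $\alpha s$ for small $\varepsilon$. ∎

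### A.7. Proof of Proposition 1

We use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). For $p\ge4s$, it provides at least $\exp\{cs\log(p/s)\}$ subsets of size $s$ whose pairwise intersections have at most $3s/4$ elements. Let $\mathcal P$ be the set of their normalized indicator vectors. For $\beta\in\mathcal P$, take $\pi=1/2$ and $R=A\operatorname{sign}(\beta^\top X)/2$. Then $Y=\operatorname{sign}(\beta^\top X)$, and the value lost by a rule is the probability that it disagrees with $Y$.

Here $X\sim N(\sigma\xi,I)$. Call $\beta$ *central* if $|\sigma\beta^\top\xi|\le2$, which for each $\beta$ has probability at least $0.95$. The scores of two distinct central vectors have unit variance, bounded means and correlation in $[0,3/4]$. Their signs therefore disagree with probability at least $3\varepsilon_0$, for an absolute $\varepsilon_0>0$. So no rule is $\varepsilon_0$-optimal for two central vectors.

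Draw $\beta$ uniformly from $\mathcal P$. Given $\xi$, the covariates, the treatments and any internal randomness, the procedure has at most $2^n$ possible outputs. Its average probability of success is thus at most $0.05+2^n/|\mathcal P|$. This can reach $3/4$ only if $n\ge\log_2|\mathcal P|-1$. ∎
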